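# The Memory Required for Nearly Optimal Diagnosis of Abrupt Changes in Random Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to a constant factor, how many states a recursive algorithm needs in order to detect and isolate a change within $\Delta$ observations of the optimal mean delay. Let the probability of false isolation be at most $e^{-h}$ at every change time, and let the mean time before a false alarm be at least $e^{\kappa h}$, with $\kappa\ge1$ fixed. The number of states required for a given type of change is of order

$$h\,(h/\Delta)^{r/2}\min\{\sqrt h,\;h/\Delta\}^{d-1}.$$

Here $d$ and $r$ are the linear rank and the covariance rank of the log likelihood ratios against the hypotheses that take longest to exclude. The result holds for $\Delta$ from order $\log h$ to order $h$, and from order $\sqrt h$ in one exceptional geometry.

**Index Terms**—Finite memory, Kullback–Leibler information, minimax detection, recursive algorithms, sequential detection and isolation.

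## I. INTRODUCTION

This note concerns the storage needed for *change diagnosis*, that is, for detecting a change and identifying its type. The first asymptotically optimal rule [2] keeps a growing record of the data. Nikiforov [1] replaced this record by $K-1$ CUSUM statistics, where $K$ is the number of hypotheses. He also introduced a criterion that constrains false isolation at every change time; the corresponding first-order lower bound is in [3]. Other algorithms keep a window of observations [4] or a matrix of CUSUM statistics [5], [6]. All of them store real numbers. We ask how simple a recursive algorithm can be: how many bits must it carry from one observation to the next?

The theory of finite-state tests, begun by Hellman and Cover [7] and surveyed in [8], mainly studies the long-run error attainable with a given memory. Work on quantized sequential detection, such as [9], restricts the observations rather than the stored statistic. We know of no earlier result on the trade-off between memory and delay in change diagnosis.

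We obtain matching upper and lower bounds, which give the number of bits up to an additive constant. They have three consequences. First, the exponents depend on the mutual geometry of the hypotheses rather than on their number. Second, when several rivals are equally hard to exclude, the memory grows by a polynomial factor that has no counterpart in detection with a single alternative. Third, in that case the trade-off changes its exponent at $\Delta\asymp\sqrt h$.

Section II states the problem. Section III presents the algorithm, Theorems 1 and 2, and examples. The proofs of the theorems are in the appendices.

## II. PROBLEM STATEMENT

### A. Model

Let $P_0,\dots,P_{K-1}$ be distinct, mutually absolutely continuous distributions with densities $p_0,\dots,p_{K-1}$. Under $P^l_{t_0}$, $1\le l\le K-1$, the observations $X_t$ are independent, with law $P_0$ for $t<t_0$ and law $P_l$ for $t\ge t_0$. We also write $P_j,E_j$ when all observations have law $P_j$. Put

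$$Z_t(l,j)=\log\frac{p_l(X_t)}{p_j(X_t)},\qquad \rho_{l,j}=E_lZ_t(l,j).$$

As in [1], we assume that for $l\ge1$ and $j\ne l$ the moment-generating function of $Z_t(l,j)$ under $P_l$ is finite near zero.

### B. Criterion of Optimality

An algorithm, possibly randomized, produces an alarm time $N$ and a decision $\nu$. We use the criterion of [1]. The delays are

$$\bar\tau_l=\sup_{t_0}E^l_{t_0}(N-t_0+1\mid N\ge t_0),\qquad \bar\tau=\max_l\bar\tau_l .$$

Suprema are over those $t_0$ for which $P_0(N\ge t_0)>0$. Fix $\kappa\ge1$, and put $\gamma=e^{\kappa h}$ and $\beta=e^{-h}$. The class $\mathcal K_h$ consists of the algorithms such that, for all $l\ge 1$ and all $j\ne 0,l$,

$$\frac{E_0N}{P_0(N<\infty,\ \nu=l)}\ge\gamma,\qquad \sup_{t_0}P^j_{t_0}(\nu=l\mid N\ge t_0)\le\beta. \tag{1}$$

By Wald's identity, the first ratio is the mean time to the first false alarm of type $l$ when the algorithm is restarted after each alarm. Let $\tau_{\rm opt}$ be the infimum of $\bar\tau$ over $\mathcal K_h$, with no restriction on memory.

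An *$M$-state algorithm* has the form

$$s_t=f(s_{t-1},X_t,U_t).$$

Here $s_t$ takes at most $M$ values, $f$ does not depend on $t$, and the $U_t$ are independent uniform random numbers. There is one alarm state for each decision, and $N$ is the first time an alarm state is entered. Any clock must be part of the state. The quantity of interest is

$$M^*(\Delta)=\min\{M:\text{ some $M$-state algorithm in $\mathcal K_h$ has }\bar\tau\le\tau_{\rm opt}+\Delta\}.$$

Throughout, $h$ is sufficiently large. The positive constants $c,C$, and those implicit in $\asymp$, depend only on the distributions and on $\kappa$.

### C. Geometry of the Hypotheses

Put $h_0=\kappa h$ and $h_j=h$ for $j\ge1$. For each $l\ge1$ define

$$T_l=\max_{j\ne l}\frac{h_j}{\rho_{l,j}},\qquad J_l=\Big\{j\ne l:\ \frac{h_j}{\rho_{l,j}}=T_l\Big\}.$$

Thus $J_l$, which may contain $0$ and does not depend on $h$, lists the rivals that take longest to exclude. Let $d_l$ be the dimension of the linear span of the random variables $Z_1(l,j)$, $j\in J_l$. Let $r_l$ be the rank of their covariance matrix under $P_l$. Then $r_l\ge1$. Moreover, $r_l=d_l-1$ if the span contains the constants, and $r_l=d_l$ otherwise.

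We assume that under $P_l$ the vector $(Z_1(l,j))_{j\in J_l}$ has a Lebesgue density on the affine hull of its support. This holds, for example, for every family of Gaussian mean shifts.

For $j\in J_l$ put $\zeta^j_t=Z_t(l,j)/\rho_{l,j}$ and $S^j_t=\sum_{i\le t}\zeta^j_i$. Define

$$\tau(x)=\inf\Big\{t\ge0:\min_{j\in J_l}S^j_t\ge x\Big\},\qquad m_l=E_l\,\tau(T_l).$$

We have $T_l\le m_l\le T_l+C\sqrt h$; see (5) below. Finer expansions of such passage times are given in [10]. Finally, put

$$F_l(\Delta)=h\,(h/\Delta)^{r_l/2}\min\{\sqrt h,\;h/\Delta\}^{d_l-1}. \tag{2}$$

We call $l$ *exceptional* if $\kappa=1$, $0\in J_l$ and $|J_l|\ge2$.

## III. A FINITE-STATE ALGORITHM AND ITS STATISTICAL PROPERTIES

### A. The Algorithm

The algorithm starts in an *idle* state. From there it discards one observation, draws $l$ uniformly from $\{1,\dots,K-1\}$, and runs the *$l$-test* described below. If the test accepts, the algorithm stops with $\nu=l$. If the test is abandoned, the algorithm returns to the idle state.

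The $l$-test has a parameter $\Delta=\Delta_l$. We drop the index $l$ and put

$$\varepsilon=\Delta/h,\qquad w=\min\{\sqrt h,1/\varepsilon\},\qquad k=d-1.$$

The elements of the span of $\{\zeta^j_t:j\in J\}$ with $P_l$-mean zero form a space of dimension $k$. Let the coordinates of $B_t\in\mathbb R^k$ be an orthonormal basis of this space. Choose $A_t$ in the span with mean one, taking $A_t\equiv1$ if $r=d-1$. Then there are fixed vectors $b_j$ such that

$$\zeta^j_t=A_t+\langle b_j,B_t\rangle\quad(j\in J),\qquad E_lA_t=1,\quad E_lB_t=0,\quad \operatorname{Cov}_lB_t=I. \tag{3}$$

Put $\lambda=h/T$. Let $\lambda_j=\lambda$ for $j\ne0,l$, and let $\lambda_0=(\rho_{l,0}+\kappa\lambda)/2$. The formula $\zeta^j_t=Z_t(l,j)/\lambda_j$ extends the definition of $\zeta^j_t$ to all $j\ne l$. For $j\notin J$ the mean exceeds one, so we can fix $\omega\in(0,1)$ with $E_l\zeta^j_t>1+2\omega$ for all such $j$. Fix also $j_*\in J$.

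The state of the test is $(u,y,v)$, where $u\in\mathbb R$, $y\in\mathbb R^k$ and $v=(v_j)_{j\notin J,\,j\ne l}$. It starts at the origin. The decision functions are

$$W^j=u+\langle b_j,y\rangle\quad(j\in J),\qquad W^j=W^{j_*}-v_j\quad(j\notin J,\ j\neq l).$$

Each observation is processed as follows.

1. *Update.* Add $(A_t,B_t)$ to $(u,y)$, and replace $v_j$ by
$$\big(v_j+\omega\lceil(\zeta^{j_*}_t-\zeta^j_t)/\omega\rceil+\omega\big)^+ .$$
Compute the level $L_t=\lceil1+|y|/w+|v|\rceil$ and the mesh $\delta_t=\sqrt\varepsilon\,L_t^K$.

2. *Reset.* If $\delta_t>\varepsilon^{1/4}$, or if $\Delta\ge\sqrt h$ and $|y|>w$, replace the state by $(\lfloor\min_jW^j\rfloor,0,0)$ and go to step 4.

3. *Round.* With probability $C_0\delta_t^2$, subtract one from $u$. Then round each coordinate of $y$, and also $u$ if $r=d$, to a neighboring point of $\delta_t\mathbb Z$, at random and without bias.

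4. *Decide.* Abandon the test if $\min_jW^j<-D_1$ or $\max_jW^j>\chi W^0+D_1$. Otherwise, accept if $\min_jW^j\ge T+D_2\Delta$.

Here $\chi=\lambda_0/\lambda$ if $\lambda_0>\lambda$, and $\chi=2$ if $\lambda_0=\lambda$. The constants $C_0,D_1,D_2$ are chosen sufficiently large, in this order.

### B. Discussion

The three factors in (2) can be understood informally. The register $u$ must cover a range of order $h$. Rounding with mesh $\delta$ loses information of order $\delta^2$ per step, as in fine quantization [11]. Hence each of the $r$ random directions needs mesh $\sqrt\varepsilon$.

The vector $y$ records how unevenly the tied rivals have been excluded so far. Resetting it at radius $w$ loses about $w$ steps once in every $w^2$ steps, which suggests $w=1/\varepsilon$. However, $y$ typically moves only a distance of order $\sqrt h$ before the alarm, and this explains the change of exponent. Atypical values of $y$ and $v$ are stored on coarser grids, so they cost only a constant factor.

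Examining one alternative at a time is familiar from detection with sampling control [12]. Randomization is only a convenience. By [13], for finitely many atomless distributions and finitely many actions, any randomized rule can be replaced by a nonrandomized one with the same action probabilities under each distribution. Our assumptions make the $P_j$ atomless. Applying this result at each state gives a deterministic algorithm with the same states and performance.

Warner and Fellouris [6] point out that the false isolation argument of [1] does not cover all change times. We do not use that argument; Appendix I treats the conditioning on $N\ge t_0$ directly.

### C. Statistical Properties

We first give the performance of the algorithm.

**Theorem 1:** There are constants $c,C$ with the following property. Let $\log h\le\Delta_l\le ch$ for every $l$, and let $\Delta_l\ge\sqrt h$ if $l$ is exceptional. Then the algorithm of Section III-A belongs to $\mathcal K_h$, has at most $C\sum_lF_l(\Delta_l)$ states, and satisfies

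$$\bar\tau_l\le m_l+C\Delta_l\qquad\text{for every }l.$$

*Proof:* See Appendix I.

The converse makes no assumption about what the states represent, and it includes the exceptional types.

**Theorem 2:** There are constants $c,C$ such that, for every $l$:

(a) every algorithm in $\mathcal K_h$ satisfies $\bar\tau_l\ge m_l-C\log h$;

(b) if an $M$-state algorithm in $\mathcal K_h$ satisfies $\bar\tau_l\le m_l+\Delta$, where $\log h\le\Delta\le ch$, then $M\ge cF_l(\Delta)$.

*Proof:* See Appendix II.

Let $\mathcal L$ be the set of types that maximize $T_l$, and put $m^*=\max_lm_l$.

**Corollary 1:** Let $C\log h\le\Delta\le ch$. If $\mathcal L$ contains an exceptional type, suppose also that $\Delta\ge C\sqrt h$. Then

$$M^*(\Delta)\asymp\max_{l\in\mathcal L}F_l(\Delta+m^*-m_l). \tag{4}$$

In particular, for every geometry and for $Ch^{-1/2}\le\varepsilon\le c$,

$$\log_2M^*(\varepsilon h)=\log_2h+\max_{l\in\mathcal L}\Big(d_l-1+\frac{r_l}2\Big)\log_2\frac1\varepsilon+O(1).$$

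*Proof:* Put $a_l=\Delta+m^*-m_l$. For $l\notin\mathcal L$ we have $a_l\asymp h$, so $F_l(a_l)\asymp h$. For $l\in\mathcal L$ we have $\Delta\le a_l\le\Delta+C\sqrt h$. Multiplying the argument of $F_l$ by a constant changes its value by a bounded factor.

Apply Theorem 1 with $\Delta_l=c_1a_l$, where $c_1$ is a small constant. The resulting algorithm has the number of states claimed in (4), and $\bar\tau\le m^*+\Delta/2$. By Theorem 2(a), this is at most $\tau_{\rm opt}+\Delta$.

The same algorithm shows that $\tau_{\rm opt}\le m^*+\Delta/2$. Hence $\bar\tau\le\tau_{\rm opt}+\Delta$ implies $\bar\tau_l\le m_l+2a_l$, and Theorem 2(b) applies to each $l\in\mathcal L$. ∎

### D. Example

Let $P_j=\mathcal N(\theta_j,I)$. For $j\in J_l$,

$$\zeta^j_t=1+2\,\frac{\langle\theta_l-\theta_j,\;X_t-\theta_l\rangle}{|\theta_l-\theta_j|^2}.$$

Thus $r_l$ is the dimension of the linear span of the vectors $(\theta_l-\theta_j)/|\theta_l-\theta_j|^2$, $j\in J_l$, and $d_l-1$ is the dimension of their affine hull.

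In all five configurations simulated in [1], with $\kappa=1$, we have $\mathcal L=\{1\}$ and $J_1=\{0\}$. There $M^*(\Delta)\asymp h^{3/2}\Delta^{-1/2}$.

Table I shows the effect of ties. We take $\theta_0$ far enough from the other means that $0\notin J_l$ for all $l$. In each row, a point with the most nearest neighbors maximizes $d_l$, $r_l$ and $m_l$ together, because every other set of nearest neighbors is congruent to a subset of its own.

**TABLE I.** Order of $M^*(\Delta)$ given by Corollary 1, with $\varepsilon=\Delta/h$

| Post-change means | $d$ | $r$ | $\sqrt h\le\Delta\le ch$ | $C\log h\le\Delta\le\sqrt h$ |
|---|---|---|---|---|
| Two points | 1 | 1 | $h\varepsilon^{-1/2}$ | $h^{3/2}\Delta^{-1/2}$ |
| Three equally spaced collinear points | 2 | 1 | $h\varepsilon^{-3/2}$ | $h^{2}\Delta^{-1/2}$ |
| Equilateral triangle | 2 | 2 | $h\varepsilon^{-2}$ | $h^{5/2}\Delta^{-1}$ |
| Square grid, at least $3\times3$ | 3 | 2 | $h\varepsilon^{-3}$ | $h^{3}\Delta^{-1}$ |
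| Regular simplex with $K-1\ge2$ vertices | $K-2$ | $K-2$ | $h\varepsilon^{-(3K-8)/2}$ | $h^{K-3/2}\Delta^{-(K-2)/2}$ |

## IV. CONCLUSION

The memory needed for nearly optimal change diagnosis is governed by two ranks attached to the hardest rivals of each hypothesis. Two ranges are not settled here: $\Delta=o(\log h)$, and $\Delta=o(\sqrt h)$ when $\mathcal L$ contains an exceptional type. In those ranges, monotonicity and Corollary 1 give lower bounds only.

## APPENDIX I
## PROOF OF THEOREM 1

We use *Ville's inequality*: a nonnegative supermartingale started at one ever reaches $x$ with probability at most $1/x$.

Two random-walk estimates under $P_l$ serve both appendices. Fourth moments give $P_l(\tau(x)>t)\le Ct^2/(t-x)^4$ for $t>x$. Together with Wald's identity and the subadditivity of $E_l\tau(x)$, this yields, for $x\ge0$,

$$\begin{gathered}x\le E_l\tau(x)\le x+C(1+\sqrt x),\\ E_l\tau(T-x)\ge m-C(1+x),\qquad E_l(\tau(T)-2T)^+\le C.\end{gathered} \tag{5}$$

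Next, put

$$\Omega=\max_{j\in J}\ \max_{0\le s\le t\le4T}\big\{|S^j_t-S^j_s-(t-s)|-(t-s)/10\big\}.$$

Chernoff's bound and a union bound give

$$P_l(\Omega>x)\le Ch^2e^{-cx},\qquad E_l\Omega\le C\log h. \tag{6}$$

Call a state of a test *live* if it is reachable and neither condition of step 4 stops the test there. The *size* of a state is $|u|+|y|+|v|$. We take $\varepsilon$ small enough that $D_2\Delta\le T/2$ and $C_0\sqrt\varepsilon\le 1$, and that rounding moves $(u,y)$ by at most one and $W^{j_*}$ by at most $\omega$.

### A. Number of States

Resets produce $O(h)$ live states. A live state produced by rounding at level $L\le\varepsilon^{-1/(4K)}$ has $|y|\le Lw+1$ and $|v|\le L$. It also has $|u|\le Ch$, since $Lw\le h$ and $-D_1\le\min_jW^j\le2T$.

The coordinates of $v$ lie in $\omega\mathbb Z$, and $u$ is an integer if $r=d-1$. So level $L$ contributes at most

$$Ch\,(Lw)^kL^{K-1-|J|}(\sqrt\varepsilon L^K)^{-r}\le CF_l(\Delta)L^{-2}$$

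states, because $k\le|J|-1$ and $r\ge1$. Summing over $L$ and $l$ gives the stated count.

### B. Basic Inequalities

For every $j\ne l$, one step of the $l$-test satisfies

$$E\big[e^{\lambda_j(W^j_t-W^j_{t-1})}\mid\text{past},X_t\big]\le e^{Z_t(l,j)}.$$

To see this, note first that a reset increases no $W^j$. For $j\notin J$, step 1 adds at most $\zeta^j_t-\omega$ to $W^j$, and step 3 adds at most $\omega$. For $j\in J$, step 1 adds exactly $\zeta^j_t$. Unbiased rounding multiplies the exponential moment by at most $e^{C\delta_t^2}$, by Hoeffding's lemma. The random subtraction multiplies it by $1-C_0\delta_t^2(1-e^{-\lambda_j})$, which compensates when $C_0$ is large.

Consequently, using Jensen's inequality for the second bound,

$$E_j\big[e^{\lambda_j(W^j_t-W^j_{t-1})}\mid\text{past}\big]\le1,\qquad E_j\big[e^{\lambda_j(W^j_t-W^j_{t-1})/2}\mid\text{past}\big]\le\varphi, \tag{7}$$

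where $\varphi=\max_{i\ne i'}\int\sqrt{p_ip_{i'}}<1$.

At every live state,

$$\text{size}\le C\big(1+(W^0)^+\big),\qquad \lambda W^j\le\lambda_0W^0+C\Delta\quad(j\ne0,l). \tag{8}$$

The first bound holds because $(u,y,v)\mapsto(W^j)_{j\ne l}$ is linear and injective, and $-D_1\le W^j\le\chi W^0+D_1$. The second follows from step 4 when $\lambda_0>\lambda$.

If $\lambda_0=\lambda$, then $\kappa=1$ and $0\in J$, so $W^j\le W^0+C|y|$. Either $J=\{0\}$ and $y$ is absent, or $l$ is exceptional. In the latter case $\Delta\ge\sqrt h$, and the resets give $|y|\le w+1\le\Delta+1$.

### C. The $l$-Test Under $P_l$

The *free run* consists of steps 1–3, repeated without stopping. Call a nonnegative variable $\Xi$ *light* if $P(\Xi>a)\le Ce^{-ca}$, uniformly in $h$, $\Delta$ and the starting state.

**Lemma 1:** Fix $\eta>0$. If $\varepsilon$ is small enough, the free run from a state of size $x$ satisfies

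$$\max_j|W^j_t-t|\le\eta t+Cx+\Xi\qquad\text{for all }t,$$

where $\Xi$ is light. The constants may depend on $\eta$.

*Proof:* Let $R_t$ be the accumulated rounding error and $\Sigma_t$ the number of subtractions. Let $\bar v_t$ follow the recursion of step 1 from zero, without resets. Its coordinates are reflected random walks with negative drift, so $|\bar v_t|$ is light, uniformly in $t$.

Fix a small $\eta'>0$. The variable $\sup_t(|Y_t|-\eta't)$ is light for each of

$$Y_t=\sum_{i\le t}(A_i-1),\qquad\sum_{i\le t}B_i,\qquad R_t,\qquad\Sigma_t,\qquad\bar v_t .$$

For the first four this follows from exponential supermartingales and Ville's inequality; the subtraction probability is at most $C_0\sqrt\varepsilon$. For the last it follows from a union bound. Both after step 1 and at the end of time $t$,

$$|v|\le|v_0|+|\bar v_t|,\qquad |y|\le|y_0|+2\max_{s\le t}\Big|\sum_{i\le s}B_i\Big|+2\max_{s\le t}|R_s|. \tag{9}$$

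Let $\phi_t$ be the value of $1+|y|+|v|$ after step 1. Using (9) with a smaller slope in the preceding bounds, we get $\phi_t\le x+\eta't+\Xi_1$ for all $t$, with $\Xi_1$ light.

Let $\Phi_t$ be the sum of $\phi_i$ over the reset times $i\le t$. The last bound covers the first reset. Every reset has $\phi_i\ge\phi_*:=\varepsilon^{-1/(4K)}-1$. After a reset we have $y=v=0$. So if the next reset comes $n$ steps later, with value $\phi$, then $\phi\le\eta'n+\Xi'$, where $\Xi'$ is conditionally light. Therefore

$$\phi-2\eta'n\le2\Xi'-\phi\le2\Xi'-\phi_* .$$

For small $\varepsilon$, $\phi_*$ is large. Hence, for a fixed $c>0$, the conditional expectation of $e^{c(\phi-2\eta'n)}1\{n<\infty\}$ is at most one. Ville's inequality along the successive resets gives $\Phi_t\le x+2\eta't+\Xi_2$ for all $t$, with $\Xi_2$ light.

Finally,

$$\Big|u_t-u_0-\sum_{i\le t}A_i\Big|\le|R_t|+\Sigma_t+C\Phi_t,\qquad |W^j_t-u_t|\le C(|y_t|+|v_t|).$$

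Taking $\eta'$ to be a small multiple of $\eta$ proves the lemma. ∎

**Lemma 2:** Under $P_l$, the $l$-test started at the origin accepts with probability at least $1/2$. From a live state of size $x$, its mean duration is at most

$$m\,P_l(\text{accept})+C(1+x)^C\Delta .$$

*Proof:* Apply Lemma 1 with $\eta\le1/2$ such that $1+\eta<\chi(1-\eta)$. If the test is abandoned at time $\alpha$, then

$$\alpha+D_1\le C(x+\Xi), \tag{10}$$

where $C$ and $\Xi$ do not depend on $D_1$. A large $D_1$ gives the first assertion.

For $t\le4T$ the free run satisfies $\min_jW^j_t\ge\min_{j\in J}S^j_t-\Lambda$, where

$$\Lambda=C\Big(x+\max_{t\le4T}\big(|R_t|+|v_t|+\Sigma_t+\Phi_t\big)\Big).$$

We claim that

$$E_l\Lambda\le C(1+x)^C\Delta. \tag{11}$$

For each fixed $p$ and all $t\le4T$, we have $E_lL_t^p\le C_p(1+x)^p$. If $\Delta<\sqrt h$, then $w=\sqrt h$, and this follows from (9) and Burkholder's inequality. Otherwise it follows from the bound on $v$ in (9) and from $|y|\le w+1+|B_t|$.

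Hence $E_l\delta_t^2\le C(1+x)^C\varepsilon$, which bounds the contributions of $\Sigma_t$ and, by Doob's inequality, of $R_t$. Also $E_l\max_{t\le4T}|v_t|\le x+C\log h$.

It remains to bound $\Phi_t$. At a reset with $\delta_t>\varepsilon^{1/4}$ we have $\varepsilon^2L_t^{8K}>1$, so

$$\phi_t\le wL_t\le\varepsilon L_t^{8K+1}.$$

These resets contribute at most $C(1+x)^C\Delta$ on average. At any other reset we have $|y|>w=1/\varepsilon\ge L_t$, so $\phi_t\le2|y|^2/w$. Steps 1 and 3 raise the mean of $|y|^2$ by at most $k+1$, and a reset returns $y$ to zero. Thus the sum of $|y|^2$ over the resets up to time $4T$ has mean at most $x^2+Ch$. Since $h/w=\Delta$ here, (11) follows.

Let $\Theta$ be the first time the free run has $\min_jW^j\ge T+D_2\Delta$. Lemma 1 gives $\Theta\le3T+C(1+x+\Xi)$. So $\Theta>4T$ implies $\Theta\le C(1+x+\Xi)$. If instead $\tau(T)<\Theta\le4T$, then

$$T+0.9\,(\Theta-1-\tau(T))-\Omega\le\min_{j\in J}S^j_{\Theta-1}<T+D_2\Delta+\Lambda .$$

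By (6) and (11), therefore,

$$E_l(\Theta-\tau(T))^+\le C(1+x)^C\Delta. \tag{12}$$

On the event of abandonment, put $Y=\max_{t\le\alpha,\,j\in J}|S^j_t|$. By the strong Markov property and (5), the conditional mean of $\tau(T)$ at time $\alpha$ is at least $m-C(1+Y)$; this is trivial if $Y\ge T$. The variable $\sup_t(|S^j_t|-2t)$ is light, so (10) gives $E_l[\alpha+Y;\text{abandon}]\le C(1+x)$. It follows that

$$E_l[\tau(T);\text{accept}]\le m\,P_l(\text{accept})+C(1+x).$$

The duration equals $\Theta$ on acceptance and $\alpha$ on abandonment. Together with (12), this proves the lemma. ∎

### D. False Alarms and the State at the Change Time

A *cycle* runs from the idle state to the next idle state or alarm. By (7) and Ville's inequality, under $P_0$ a cycle ends in an alarm with probability $p\le e^{-\kappa h}$, since $\lambda_0T\ge\kappa h$ for every test. Thus $E_0N\ge\gamma$, which gives the first constraint in (1).

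Let $\pi$ be the law of $s_{t_0-1}$ given $N\ge t_0$. Let $\mu_a$ be the subprobability law of the state of the $l$-test after $a$ steps from the origin under $P_0$, on the event that the test is still running. On the states of this test,

$$\pi\le\sum_{a\ge0}(1-p)^{-a-1}\mu_a. \tag{13}$$

Indeed, decompose according to the last idle time $t=t_0-a-2$. The corresponding unconditional measure is at most $P_0(\text{idle at }t)\,\mu_a$. Also $P_0(N\ge t_0)\ge P_0(\text{idle at }t)(1-p)^{a+1}$, because $a+1$ abandoned cycles take at least $a+1$ steps.

By (7), and because $W^0\ge-D_1$ at live states,

$$\int e^{\lambda_0W^0}d\mu_a\le1,\qquad\int e^{\lambda_0W^0/2}d\mu_a\le\varphi^a,\qquad\int d\mu_a\le C\varphi^a. \tag{14}$$

For large $h$, the ratio $\varphi/(1-p)$ is below one and bounded away from it. By (8), (13) and (14), the size of the state is light under $\pi$, uniformly in $t_0$.

### E. False Isolation and Delay

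By Lemma 2, each cycle begun after the change ends the algorithm with probability at least $1/(2K)$. So on average there are at most $2K$ such cycles.

Suppose the change is of type $j\ne l$. By (7) and (8), the $l$-test accepts from a live state with probability at most

$$e^{\lambda W^j-h-\lambda D_2\Delta}\le h^{-3}e^{-h}e^{\lambda_0W^0},$$

provided $D_2$ is large. Here we used $\Delta\ge\log h$. Split the sum (13) at $a=h^2$ and apply (14). The test in progress at the change then contributes at most $Ch^{-1}e^{-h}+Ce^{-ch^2}$ to the probability of deciding $l$. Later cycles contribute at most $2Kh^{-3}e^{-h}$. The total is below $\beta$.

Finally, suppose the change is of type $l$. Apply the second inequality of (7) to a test of another type, started from a state of size $x$. That test survives $t$ steps with probability at most $e^{C(1+x)}\varphi^t$, so its mean duration is at most $C(1+x)$. Use Lemma 2 for the $l$-tests, integrate over $\pi$, and sum over the cycles. The acceptance probabilities add up to at most one, so $\bar\tau_l\le m_l+C\Delta_l$. ∎

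## APPENDIX II
## PROOF OF THEOREM 2

We map each state to a vector of log probabilities of deciding $l$. A small delay forces this vector to follow the log likelihood ratios closely. We then show that a set of points supporting such a motion must be both locally dense and widely spread.

The choice of the change time below adapts an argument of Lai [14]. The representation of a test by its conditional rejection probabilities appears, for example, in [15]. Lemma 5 is in the spirit of Krylov's occupation estimates [16], but is proved directly.

Fix $l$ and assume $\bar\tau_l<\infty$. Part A does not use finiteness of the state space. For an unrestricted algorithm, take the whole history as the state.

### A. An Inequality for the Lost Information

Put $z=e^{-1/h}$. For $j\ne l$ and a state $s$, let

$$q_j(s)=E_j\big[z^N1\{\nu=l\}\mid s_0=s\big].$$

At an alarm state, $q_j$ is one if the decision is $l$ and zero otherwise. By (1),

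$$\sum_{t_0\ge1}E_0[q_0(s_{t_0-1});N\ge t_0]\le hP_0(N<\infty,\nu=l)\le\frac h\gamma\sum_{t_0\ge1}P_0(N\ge t_0).$$

The left side is finite. Hence, for some $t_0$, the law $\pi$ of $s_{t_0-1}$ given $N\ge t_0$ satisfies $\int q_0\,d\pi\le h/\gamma$.

From now on, $P$ and $E$ refer to the algorithm started with $s_0\sim\pi$ and fed observations from $P_l$. Let $\mathcal F_t$ be its filtration. By (1),

$$\int q_j\,d\pi\le he^{-h_j}\quad(j\ne l),\qquad EN\le\bar\tau_l,\qquad P(\nu\ne l)\le K\beta. \tag{15}$$

By mutual absolute continuity, all the $q_j$ vanish at the same states, and the decision $l$ has probability zero from those states. Let $N'$ be the first time that such a state or an alarm state is reached. Then $N'=N$ almost surely on $\{\nu=l\}$. For $j\in J$ and $1\le t\le N'$, put

$$\xi^j_t=\log\frac{zq_j(s_t)}{q_j(s_{t-1})}-Z_t(l,j)\in[-\infty,\infty),$$

and put $\xi^j_t=0$ for $t>N'$. At nonalarm states $q_j(s)=zE_j[q_j(s_1)\mid s_0=s]$. A change of measure therefore gives

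$$E[e^{\xi^j_t}\mid\mathcal F_{t-1}]=1. \tag{16}$$

Define

$$H^j_t=1-E[e^{\xi^j_t/2}\mid\mathcal F_{t-1}]=\tfrac12E[(e^{\xi^j_t/2}-1)^2\mid\mathcal F_{t-1}],$$

$$\Psi^j_t=\sum_{i\le t}\big(H^j_i+\log\cosh(\xi^j_i/2)\big).$$

The process $\Psi^j_t$ is nonnegative and nondecreasing. The products

$$\prod_{i\le t}e^{\xi^j_i/2+H^j_i}\qquad\text{and}\qquad\prod_{i\le t}\frac{1+e^{\xi^j_i}}2$$

are nonnegative supermartingales. Outside an event of probability $Ch^{-2}$, both stay below $h^2$ for every $j\in J$, and by (15) we also have $q_j(s_0)\le h^3e^{-h_j}$ and $\nu=l$. Multiplying the two products then gives $\sum_{t\le N}\xi^j_t+\Psi^j_N\le4\log h$. On the other hand,

$$\sum_{t\le N}\xi^j_t=-N/h-\log q_j(s_0)-\rho_{l,j}S^j_N .$$

Thus, with $T'=T-C\log h$,

$$N>2T\qquad\text{or}\qquad S^j_N\ge T'+\Psi^j_N/\rho_{l,j}\ \text{ for all }j\in J. \tag{17}$$

Let $\mathcal G$ be the event that $\nu=l$, (17) holds, and $\Omega\le C\log h$. By (6), $P(\mathcal G^c)\le Ch^{-2}$. Put $\tau'=\tau(T')$. On $\mathcal G$ we have

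$$3T/4+1\le\tau'\le5T/4,\qquad N\ge\tau'.$$

By (5), $E[\tau';\mathcal G^c]\le C$ and $E\tau'\ge m-C\log h$. Therefore

$$0\le E[N-\tau';\mathcal G]\le\bar\tau_l-m+C\log h. \tag{18}$$

This proves (a).

### B. A Small Delay Implies a Small Loss

Assume now the hypotheses of (b). Define $\varepsilon$, $w$ and $k$ as in Section III-A, and put $n=\lfloor T/2\rfloor$.

The variables $\zeta^j_1$, $j\in J$, are distinct. Indeed, if $Z_1(l,i)=aZ_1(l,j)$ with $a>0$, then $Ee^{-aZ_1(l,j)}=1$. Strict convexity forces $a=1$, and hence $i=j$.

The extreme points of the convex hull of these variables span the same space as all of them. Choose $d$ linearly independent extreme points, indexed by $J'\subset J$. Put $\Psi_t=\sum_{j\in J'}\Psi^j_t$ and $H_t=\sum_{j\in J'}H^j_t$.

**Lemma 3:** For some constant $C_1$, we have $P(N'>n,\ \Psi_n\le C_1\Delta)\ge3/4$.

*Proof:* Choose $C_2$ so that the event

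$$\mathcal B=\Big\{\max_{i,j\in J}|S^i_n-S^j_n|\le C_2\sqrt h\Big\}$$

has probability at least $0.9$. For $j\in J'$, let $\mathcal E_j$ be the event that

$$(S^i_t-S^i_n)-(S^j_t-S^j_n)>C_2\sqrt h\quad\text{for all }i\in J\setminus\{j\}\text{ and }3T/4\le t\le5T/4 .$$

This event is independent of $\mathcal F_n$. We show that $P(\mathcal E_j)\ge c$, which is trivial if $|J|=1$.

Let $\Gamma$ be the covariance matrix of the centered variables $\zeta^i_1-\zeta^j_1$, $i\in J\setminus\{j\}$. By extremality, their convex hull does not contain zero. If $a$ is the vector of weights of its element of least $L^2$ norm, then every coordinate of $\Gamma a$ is positive. A Brownian motion with covariance $\Gamma$ stays close to any fixed multiple of the path $t\mapsto t\Gamma a$, on a bounded interval, with positive probability. Donsker's theorem now gives $P(\mathcal E_j)\ge c$.

On $\mathcal G\cap\mathcal B\cap\mathcal E_j$, coordinate $j$ is the smallest at time $\tau'-1$, so $S^j_{\tau'-1}<T'$. If $N\le2T$, then (17) gives

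$$\Psi^j_n/\rho_{l,j}\le S^j_N-S^j_{\tau'-1}\le1.1\,(N-\tau'+1)+\Omega .$$

If $N>2T$, then $N-\tau'\ge3T/4$. In both cases $\min\{\Psi^j_n,h\}\le C(N-\tau'+\log h)$.

By (18), it follows that $E[\min\{\Psi^j_n,h\};\mathcal B\cap\mathcal E_j]\le C\Delta$. By independence, $E[\min\{\Psi^j_n,h\};\mathcal B]\le C\Delta$. For large $C_1$ and small $\varepsilon$, Markov's inequality gives $P(\mathcal B,\ \Psi_n>C_1\Delta)\le0.1$. Since $N'>n$ on $\mathcal G$, the lemma follows. ∎

To each state with positive $q_j$, assign the point $V(s)=(u,y)\in\mathbb R\times\mathbb R^k$ that solves

$$u+\langle b_j,y\rangle=\rho_{l,j}^{-1}\log q_j(s),\qquad j\in J'.$$

Write $V_t=V(s_t)$. By (3), for $t\le N'$ and whenever $V_t$ is defined,

$$V_t=V_{t-1}+(A_t,B_t)+\eta_t,$$

where $\eta_t$ is a fixed linear image of $(\xi^j_t+1/h)_{j\in J'}$.

Call step $t$ *large* if $\max_{j\in J'}|\xi^j_t|>1$. Let $\eta'_t=0$ at large steps and $\eta'_t=\eta_t$ otherwise. Conditionally on $\mathcal F_{t-1}$,

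$$P(\text{large})\le CH_t,\qquad E|\eta'_t|^2+|E\eta'_t|\le C(H_t+\varepsilon). \tag{19}$$

The bounds on the probability and the second moment follow from $\min\{\xi^2,1\}\le C(e^{\xi/2}-1)^2$. For the mean, use $\xi=e^\xi-1+O(\xi^2)$ on steps that are not large. By (16), the mean of $e^\xi-1$ over those steps is minus its mean over large steps. The latter is $O(H_t)$, because $|e^\xi-1|\le2(e^{\xi/2}-1)^2+1$.

Put

$$\sigma=\min\{n,\ N',\ \inf\{t:\Psi_t>C_1\Delta\}\},\qquad V'_t=V_{t-1}+(A_t,B_t)+\eta'_t\quad(t\le\sigma).$$

We have $\log\cosh(\xi/2)\ge c|\xi|$ for $|\xi|>1$, and $H_t\le d$. Together with Lemma 3, this gives

$$E\sigma\ge3n/4,\qquad\sum_{t\le\sigma}H_t\le C\Delta,\qquad\sum_{t<\sigma}|V_t-V'_t|\le C\Delta. \tag{20}$$

For $t\le N'$, $H_t$ is a function of $s_{t-1}$. Call a nonalarm state with positive $q_j$ *accurate* if this function is at most $C_3\varepsilon$ there. For large $C_3$, (20) allows at most $n/4$ steps from inaccurate states. Hence

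$$E\,\#\{t\le\sigma:\ s_{t-1}\text{ is accurate}\}\ge n/2. \tag{21}$$

Let $Q$ be the number of half-open unit lattice cubes of $\mathbb R^d$ that contain the image of an accurate state.

### C. Local Density of the States

**Lemma 4:** $M\ge cQ\varepsilon^{-r/2}$.

*Proof:* The vector $(A_t,B_t)$ has a density on an affine space of dimension $r$. Choose a bounded set $\mathcal D$ of probability at least $3/4$ on which the density is bounded.

From an accurate state $s$, (19) shows that with probability at least $3/4$ the step is not large and $|\eta_t|\le C\sqrt\varepsilon$. So with probability at least $1/2$, the vector $(A_t,B_t)$ lies in $\mathcal D$ and within $C\sqrt\varepsilon$ of $V(s')-V(s)$ for some state $s'$. Each $s'$ accounts for probability at most $C\varepsilon^{r/2}$.

Therefore at least $c\varepsilon^{-r/2}$ states have images within a fixed distance of $V(s)$. Sum over the $Q$ cubes. Each state is counted a bounded number of times. ∎

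### D. Spread of the States

**Lemma 5:** $Q\ge c\,n\,w^k$.

*Proof:* Let $a$ be a large integer and $\vartheta\in(0,1)$ a small number, both fixed at the end. In this proof, the constants $C$ do not depend on them. Put $R=\vartheta w$. For small $\varepsilon$ and large $h$ we have $R\ge a$.

Divide $\mathbb R\times\mathbb R^k$ into cells of length $a^2$ in $u$ and of side $a$ in each coordinate of $y$. Mark the cells that contain the image of an accurate state. There are at most $Q$ of them. The cells sharing one $u$-interval form a *slab*. Call a slab *heavy* if it contains at least $(R/a)^k$ marked cells. Suppose that

$$Q\le\vartheta na^{-2}(R/a)^k. \tag{22}$$

Then there are at most $\vartheta n/a^2$ heavy slabs. We shall contradict (21).

Mollifying indicators gives smooth functions $f_1(u)$ and $f_2(u,y)$ with values in $[0,1]$ and the following properties.

- $f_1=1$ on the heavy slabs, $\int f_1\le3\vartheta n$, and $|f_1'|\le Ca^{-2}$.
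- $f_2=1$ on the marked cells of the other slabs, and $f_2$ vanishes outside these cells and their neighbors. Moreover, $|\partial_uf_2|\le Ca^{-2}$ and $|D_y^if_2|\le Ca^{-i}$ for $i\le4$.

For every $u$, the set where $f_2(u,\cdot)\neq 0$ has volume at most $3^{k+1}R^k$. If $k=0$, every marked slab is heavy and $f_2=0$.

Let $\Pi_sf(u,y)=Ef(u+s,y+\sqrt s\,g)$, where $g$ is a standard Gaussian vector. The volume bound lets us choose $s_*=CR^2$ so that $\Pi_{s_*}f_2\le1/10$. Define

$$G_2=\int_0^{s_*}\Pi_sf_2\,ds,\qquad G(u,y)=G_2(u,y)+\int_u^\infty f_1 .$$

Writing $\nabla_y^2$ for the Laplacian, we have

$$(\partial_u+\tfrac12\nabla_y^2)G_2=\Pi_{s_*}f_2-f_2,\qquad(\partial_u+\tfrac12\nabla_y^2)G\le\tfrac1{10}-f_1-f_2. \tag{23}$$

Differentiating either $f_2$ or the Gaussian kernel gives $\|D_y^i\Pi_sf_2\|\le C(a^2+s)^{-i/2}$ in the supremum norm. So the $y$-derivatives of $G_2$ of orders one to four are bounded by $CR$, $C\log(2R)$, $C/a$ and $C/a^2$, respectively. The first identity in (23) then bounds, in turn, $\partial_uG_2$, $D_y\partial_uG_2$, $D_y^2\partial_uG_2$ and $\partial_u^2G_2$. Since $R^2\le\vartheta^2h$, we obtain

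$$\begin{gathered}0\le G\le C\vartheta n,\qquad\|DG\|\le CR,\qquad\|D^2G\|\le C\log(2R),\\ \|D_y^3G\|+\|D\partial_uG\|\le C/a,\end{gathered} \tag{24}$$

where $D$ denotes differentiation in all variables.

By (3), (24) and Taylor's formula, for every $x\in\mathbb R^d$,

$$EG(x+(A_t,B_t))-G(x)\le(\partial_u+\tfrac12\nabla_y^2)G(x)+C/a .$$

Adding the bounded vector $\eta'_t$ to the argument changes $G$ by

$$\langle DG(x),\eta'_t\rangle+O\big(\log(2R)\,(1+|A_t|+|B_t|)\,|\eta'_t|\big).$$

Therefore (19), (23) and the Cauchy–Schwarz inequality give, on $\{t\le\sigma\}$,

$$\begin{aligned}E[G(V'_t)-G(V_{t-1})\mid\mathcal F_{t-1}]\le{}&-(f_1+f_2)(V_{t-1})+\frac1{10}+\frac Ca\\&+CR(H_t+\varepsilon)+C\log(2R)\sqrt{H_t+\varepsilon}.\end{aligned} \tag{25}$$

In the other direction, telescoping with (20) and (24) gives

$$\sum_{t\le\sigma}\big(G(V'_t)-G(V_{t-1})\big)\ge-\|G\|-\|DG\|\sum_{t<\sigma}|V_t-V'_t|\ge-C\vartheta n-CR\Delta .$$

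Sum (25) over $t\le\sigma$ and take expectations. We have $R\Delta\le\vartheta h$ and $R\le1/\varepsilon$. By (20), also $\sum_{t\le\sigma}\sqrt{H_t+\varepsilon}\le Cn\sqrt\varepsilon$. Hence

$$E\sum_{t\le\sigma}(f_1+f_2)(V_{t-1})\le n\Big(\frac1{10}+\frac Ca+C\vartheta+C\sqrt\varepsilon\log\frac2\varepsilon\Big).$$

Choose $a$ large, $\vartheta$ small, and then the upper limit for $\varepsilon$ small. The right side is then less than $n/2$. But $f_1+f_2\ge1$ at the image of every accurate state, so this contradicts (21). Thus (22) is false, which proves the lemma. ∎

Lemmas 4 and 5 give $M\ge c\,h\,w^{d-1}\varepsilon^{-r/2}=cF_l(\Delta)$. This proves (b). ∎
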